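\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\myparatight}[1]{\smallskip\noindent{\bf #1:}~}
\newcommand{\C}{\mathbf{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\py}{\underline{p_y}}
\newcommand{\pz}{\overline{p}_z}

\title{A Case-Free Proof of the Tight Security Guarantee\\
for Ensemble Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensemble federated learning trains one model on each set of $k$ out of $n$
clients and lets the models vote. Cao, Jia, and Gong derived a number of
malicious clients that the vote is certain to withstand, and stated that no
larger number can be certified. However, their argument passes through
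conditional probabilities and four separate worst-case constructions. We
prove both directions by counting entries in one list of votes. An attack
rewrites a known number of entries, which gives security. Sorting the list
gives a single worst-case algorithm, which gives tightness with no case
analysis. The list also shows that the original tightness statement omits a
hypothesis, which holds for the probability bounds used in that paper but
cannot be dropped in general. A substitution then yields the optimal
certified security level for every pair of bounds and every number of labels.
The proofs use no external result.
\end{abstract}

\section{Introduction}

In federated learning \citep{mcmahan}, a server trains a model from updates
computed by clients that keep their data to themselves. The server cannot see
how an update was produced, and when updates are averaged, one malicious
client can dictate the result \citep{blanchard}. \emph{Ensemble federated
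learning}, due to \citet{cao21}, limits this influence by training many models
on small subsamples of the clients and taking a vote. Their main result is a
tight \emph{certified security level} $m^*$. Up to $m^*$ malicious clients
cannot change the prediction (their Theorem~1). More than $m^*$ can change it
or force a tie, for some base algorithm consistent with the given bounds on
the label probabilities (their Theorem~2).

However, the proof is longer than the result requires. For security, it places
two random subsamples in a common space and compares their conditional
probabilities. For tightness, it splits the parameters into four ranges. Each
range has its own pair of auxiliary sets, its own base algorithm, and its own
verification.

Related certificates have been derived from the law of total probability
\citep{levine20}, the Neyman--Pearson lemma \citep{jia21,jia22}, and convex
programs with divergence constraints \citep{rose}. The first route is short
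but does not address tightness. The other two bring in general machinery.

In this work, we prove both directions from one observation: an attack
overwrites certain positions in a list of votes, and the worst case puts the
winner's votes in those positions.

\myparatight{Theory} Suppose the winner $y$ has at least $a$ votes, every other
label has at most $b$, and the attack reaches $t$ votes. Write $v'_i$ for the
votes of label $i$ after the attack, $z$ for the runner-up, and
$r=\min\{a,t\}$. The two directions become the two chains
\[
\begin{array}{ll}
v'_y\ge a-t>b+t\ge v'_i & \text{for every list and every $i\ne y$, if } a-b>2t,\\[2pt]
v'_y= a-r\le b+r\le v'_z & \text{for the sorted list, if } a-b\le 2t.
\end{array}
\]
The first chain is not new. It appears in probabilistic form in
\citet{levine20}, and \citet{cao21} sketch it before giving their formal proof.
In that direction we only remove the probability calculations. Our main
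simplification is the second chain, which replaces all four constructions.

\myparatight{Algorithm} The sorted list exists only when the bounds leave room
for all the votes. Without this condition, the original tightness statement has
counterexamples. We show that adjusting the bounds by one maximum and one
minimum always gives the optimal level. In particular, we prove the original
statement in every instance in which it is true.

\smallskip
Our contributions are the following:
\begin{itemize}
\item {\bf Theory:} We prove the security guarantee at full strength by
counting, and its tightness by one construction with no cases.
\item {\bf Algorithm:} We identify a missing hypothesis in the original
tightness statement, and compute the optimal level whether or not it holds.
\end{itemize}
The complete proofs are in the appendices.

\section{Background on Ensemble Federated Learning}

We use the model of \citet{cao21}. There are $n$ distinct clients
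$\C=\{c_1,\dots,c_n\}$, a subsample size $1\le k\le n$, labels $1,\dots,L$
with $L\ge2$, and a testing example $\x$. A client is specified by its
identity, data, and behavior. An attack replaces some of the clients by
malicious ones, which do not belong to $\C$. This gives
$\C'=\{c'_1,\dots,c'_n\}$, where $c'_j=c_j$ at the indices not replaced. We
write $M(\C')$ for the number of replaced indices.

A \emph{base algorithm} $\A$ is an arbitrary function from sets $s$ of $k$
clients to models, and $\A(s,\x)$ is the label that the model for $s$ assigns
to $\x$. Random seeds, if any, are fixed, as \citet{cao22} make explicit.

Let $T=\binom nk$. For each of the $T$ index sets $S\subseteq\{1,\dots,n\}$ of
size $k$, put $\C_S=\{c_j:j\in S\}$ and call $\A(\C_S,\x)$ the \emph{vote} of
$S$. Let $v_i$ be the number of votes for label $i$. The \emph{label
probability} is $p_i=v_i/T$, and the ensemble predicts
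$h(\C,\x)=\arg\max_i v_i$. Define $\C'_S$, $v'_i$, and $h(\C',\x)$ in the same
way from $\C'$.

\section{Our Counting Argument}

\myparatight{Defining the certified security level}
Fix labels $y\ne z$ and numbers $0\le\pz\le\py\le1$. We call $\A$
\emph{admissible} if
\begin{equation}\label{eq:prob}
\max_{i\ne y}p_i=p_z\le\pz\le\py\le p_y .
\end{equation}
The level $m^*$ of \citet{cao21} is the largest integer $m$ with
$0\le m\le n-k$ and
\begin{equation}\label{eq:orig}
\frac{\lceil \py T\rceil}{T}-\frac{\lfloor\pz T\rfloor}{T}
>2-2\,\frac{\binom{n-m}{k}}{T}.
\end{equation}
If there is no such integer, nothing is certified and we set $m^*=-1$.

\myparatight{Passing from probabilities to counts}
Put
\[
a=\lceil\py T\rceil,\qquad b=\lfloor\pz T\rfloor,\qquad
t_m=T-\binom{n-m}{k},
\]
where $\binom{n-m}{k}=0$ for $m>n-k$. Then $0\le b\le a\le T$. Since vote
counts are integers, \eqref{eq:prob} is equivalent to
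\begin{equation}\label{eq:adm}
v_y\ge a\qquad\text{and}\qquad v_i\le v_z\le b\quad\text{for all }i\ne y .
\end{equation}
Inequality \eqref{eq:orig} reads $a-b>2t_m$. The number $t_m$ is nondecreasing
in $m$, and it equals $T$ for $m>n-k$. Hence, for all $0\le m\le n$,
\begin{equation}\label{eq:level}
m\le m^*\iff a-b>2t_m .
\end{equation}

\myparatight{Deriving security}
Call an index set \emph{exposed} if it contains a replaced index. When
$M(\C')=m$, exactly $\binom{n-m}{k}$ index sets avoid the replaced indices, so
$t_m$ are exposed. Only their votes can change. This gives Theorem~1 of
\citet{cao21}, with the same hypotheses and the same level.

\begin{theorem}\label{thm:secure}
For every admissible $\A$ and every $\C'$ with $M(\C')\le m^*$, we have
$h(\C',\x)=h(\C,\x)=y$, with no ties.
\end{theorem}

\myparatight{Deriving tightness}
List the exposed index sets first. Along the list, hand out $a$ votes to $y$,
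then $b$ votes to $z$, then $b$ votes to each other label, stopping when the
list ends. Let every subsample that contains a malicious client vote for $z$.
This one rule proves the converse.

\begin{theorem}\label{thm:tight}
Assume that $\py+\pz\le1$ and
\begin{equation}\label{eq:room}
a+(L-1)b\ge T .
\end{equation}
For every $\C'$ with $M(\C')>m^*$, some admissible $\A^*$ has $v'_y\le v'_z$.
For this algorithm, either $h(\C',\x)\ne y$ or the vote is tied.
\end{theorem}

Condition \eqref{eq:room} is absent from Theorem~2 of \citet{cao21} and from
its restatement in \citet{cao22}. Section~\ref{sec:examples} shows that it
cannot simply be dropped. It is automatic for both choices of bounds used in
those papers. Exact probabilities give $T=\sum_i v_i\le a+(L-1)b$, and the
Monte Carlo choice $\pz=1-\py$ gives $b=T-a$. Their reported certificates are
therefore unaffected.

\section{Computing the Optimal Security Level}

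The vote counts sum to $T$, so each of the two bounds may improve the other.
Define
\[
\tilde a=\max\{a,\;T-(L-1)b\},\qquad \tilde b=\min\{b,\;T-a\}.
\]
Let $\tilde m$ be the largest integer $m$ with $0\le m\le n-k$ and
$\tilde a-\tilde b>2t_m$, or $-1$ if there is none. Any routine that finds
$m^*$ from $(a,b)$ finds $\tilde m$ from $(\tilde a,\tilde b)$. The next result
needs neither assumption of Theorem~\ref{thm:tight}.

\begin{corollary}\label{cor:exact}
For any $0\le\pz\le\py\le1$ and any $\C'$, the following are equivalent:
\begin{enumerate}
\item[(i)] every admissible $\A$ gives $h(\C',\x)=y$ with no ties;
\item[(ii)] $M(\C')\le\tilde m$.
\end{enumerate}
\end{corollary}

We always have $\tilde m\ge m^*$, because $\tilde a\ge a$ and $\tilde b\le b$.
So the tightness conclusion of \citet{cao21} holds when $\tilde m=m^*$.
Otherwise it fails at $M(\C')=m^*+1$, and the larger level $\tilde m$ can be
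certified.

\section{Examples}\label{sec:examples}

\myparatight{The sorted list}
Let $n=5$ and $k=2$, with three labels $y,z,u$ and bounds $\py=0.7$ and
$\pz=0.2$. Then $T=10$, $a=7$, $b=2$, $t_1=4$, and $m^*=0$.
Table~\ref{tab:list} shows the construction when the first client is replaced.
A lead of $7$ to $2$ for $y$ becomes a loss by $3$ to $6$.

\begin{table}[h]
\centering
\begin{tabular}{lcccccccccc}
\toprule
&\multicolumn{4}{c}{Exposed}&\multicolumn{6}{c}{Not exposed}\\
\cmidrule(lr){2-5}\cmidrule(lr){6-11}
Index set&12&13&14&15&23&24&25&34&35&45\\
\midrule
Vote on $\C$&$y$&$y$&$y$&$y$&$y$&$y$&$y$&$z$&$z$&$u$\\
Vote on $\C'$&$z$&$z$&$z$&$z$&$y$&$y$&$y$&$z$&$z$&$u$\\
\bottomrule
\end{tabular}
\caption{The attack overwrites a prefix of the sorted list.}
\label{tab:list}
\end{table}

\myparatight{Impact of condition \eqref{eq:room}}
Let $n=10$, $k=1$, $L=3$, $\py=0.6$, and $\pz=0.1$. Then $\py+\pz\le1$,
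$a=6$, $b=1$, $t_m=m$, and $m^*=2$. An admissible algorithm gives each of the
two rivals at most one vote, so it gives $y$ at least eight. After any three
clients are replaced, $y$ has at least five votes and each rival has at most
four. Thus $m^*$ is not tight, and indeed $\tilde m=3$.

The original construction assigns the leftover votes to labels other than $y$
and $z$ without checking that those labels respect the bound $\pz$. In this
example it gives the third label three votes, which violates \eqref{eq:prob}.

\section{Related Work}

One line of work bounds how far an attack can move a vote. For random subsets
of pixels, \citet[Theorem~1 and Corollary~2]{levine20} show that each label
probability moves by at most $t_m/T$, and deduce the unrounded analogue of
Theorem~\ref{thm:secure}. \citet{chen20} certify several subsampling schemes
against data poisoning. Direct vote counting is used for disjoint groups by
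\citet{levine21} and \citet{cao22}. For overlapping groups, \citet{chen22}
obtain exact certificates from an integer program that takes the individual
votes as input. The underlying fact, that changing one ballot reduces a
plurality lead by at most two, is standard in the study of margins of victory
\citep{xia}. Our proof of Theorem~\ref{thm:secure} is this count.

A second line establishes tightness. \citet{cohen} and \citet{lee} obtain
worst-case classifiers by ordering outcomes by likelihood ratio. Listing the
exposed sets first is an elementary instance of that idea, and the
constructions of \citet{cao21} also place votes for $y$ on exposed sets.
\citet{jia21} prove a tight certificate for bagging, assuming that the bounds
need no rounding. \citet{jia22} prove one for pixel ablation, with the same
rounding as \eqref{eq:orig} and a side condition on a binomial coefficient.
Both derive their certificates from the Neyman--Pearson lemma, and both assume
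an analogue of \eqref{eq:room} for tightness, so that condition is not ours.
\citet{rose} recover the bagging certificate, and prove exactness for pure
subsampling, within a general $f$-divergence framework.

The closest proof to ours is that of \citet{cao21}. Its cases depend on how
$\py$ and $\pz$ compare with the fractions of exposed and unexposed sets, and
on whether $m\ge n-k$. In a single list, a block of votes may run across the
boundary between exposed and unexposed sets, so these comparisons never arise.
The choice of auxiliary sets and the checks that they fit are replaced by the
length of the list. The four verifications are replaced by the inequality
$a-b\le2\min\{a,t\}$.

\section{Conclusion}

The security guarantee of ensemble federated learning and its tightness both
follow from counting overwritten entries in a list of votes. The same argument
repairs the original tightness statement and gives the optimal level for
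arbitrary probability bounds. As in the original result, optimality is over all
base algorithms consistent with the bounds. A particular algorithm may tolerate
more malicious clients.

\appendix

\section{Proof of Theorem~\ref{thm:secure}}

Let $t=t_{M(\C')}$, so that $a-b>2t$ by \eqref{eq:level}. If $S$ is not one of
the $t$ exposed sets, then $\C'_S=\C_S$ and its vote is unchanged. Every vote
count therefore moves by at most $t$. By \eqref{eq:adm}, for all $i\ne y$,
\[
v'_y\;\ge\;a-t\;>\;b+t\;\ge\;v'_i .
\]
This also applies with $\C$ in place of $\C'$, since $M(\C)=0$. \qed

\section{Proof of Theorem~\ref{thm:tight}}

Let $t=t_{M(\C')}$, so that $a-b\le2t$ by \eqref{eq:level}. Order the index
sets as $S_1,\dots,S_T$, with the $t$ exposed sets first. Let $w_1,\dots,w_T$
be the first $T$ entries of the list
\[
\underbrace{y,\dots,y}_{a},\ \underbrace{z,\dots,z}_{b},\
\text{followed by $b$ copies of each of the other $L-2$ labels.}
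\]
These entries exist by \eqref{eq:room}. They include the first two blocks in
full, because the integer $a+b$ is less than $\py T+1+\pz T\le T+1$.

Define $\A^*(\C_{S_j},\x)=w_j$ for each $j$, and $\A^*(s,\x)=z$ for every set
$s$ of $k$ clients not contained in $\C$. Then $v_y=a$, $v_z=b$, and every
other label has at most $b$ votes. So $\A^*$ is admissible by \eqref{eq:adm}.

Passing from $\C$ to $\C'$ overwrites $w_1,\dots,w_t$ with $z$ and leaves the
other entries alone. Hence exactly $r=\min\{a,t\}$ votes move from $y$ to $z$,
and $z$ loses none. Since $a-b\le2t$ and $a-b\le2a$, we have $a-b\le2r$.
Therefore
\[
v'_y\;=\;a-r\;\le\;b+r\;\le\;v'_z ,
\]
as claimed. \qed

\section{Proof of Corollary~\ref{cor:exact}}

If \eqref{eq:adm} holds, then $v_y=T-\sum_{i\ne y}v_i\ge T-(L-1)b$ and
$v_z\le T-v_y\le T-a$. So \eqref{eq:adm} holds with $(\tilde a,\tilde b)$ in
place of $(a,b)$. The converse follows from
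$0\le\tilde b\le b\le a\le\tilde a\le T$. Thus the bounds $\tilde a/T$ and
$\tilde b/T$ define the same admissible algorithms as $\py$ and $\pz$, and
their certified security level is $\tilde m$.

These new bounds satisfy both assumptions of Theorem~\ref{thm:tight}. First,
$a+\tilde b\le T$ and $T-(L-1)b+\tilde b\le T$, so $\tilde a+\tilde b\le T$.
Second, since $L\ge2$,
\[
T-\tilde a=\min\{T-a,\;(L-1)b\}\le(L-1)\tilde b .
\]
Applied to the new bounds, Theorem~\ref{thm:secure} shows that (ii) implies
(i), and Theorem~\ref{thm:tight} shows that (i) fails whenever (ii) does. \qed

\end{document}
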